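# Nearly Tight Time Bounds for Approximate Projective Clustering under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deshpande, Rademacher, Vempala, and Wang (Theory of Computing 2006) showed how to fit $j$ subspaces of dimension $k$ to $n$ points in $\mathbb R^d$, with a sum of squared distances within a factor $1+\varepsilon$ of the minimum, in time $d(n/\varepsilon)^{O(jk^3/\varepsilon)}$. They noted that the exponent can be lowered to $O(jk^2/\varepsilon)$. We ask how low it can go. Let
$$\rho=\min\{k^{3/2}/\varepsilon,\ k/\varepsilon^2\}.$$
Our main result is that, under the randomized Gap Exponential Time Hypothesis, the problem needs time $2^{\Omega(j\rho)}$ when $j\ge2$, $k$ is at least an absolute constant, and $\varepsilon$ is at most an absolute constant. The hard instances consist of $\mathrm{poly}(jk/\varepsilon)$ integer points of polynomial magnitude. Our second result is a deterministic algorithm, in the real arithmetic model, that runs in time $d(n/\varepsilon)^{O(j\rho)}$. In the stated range, and under the hypothesis, the best exponent is therefore $j\rho$ up to a logarithmic factor.

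**Key words and phrases:** projective clustering, matrix approximation, lower bounds.

## 1 Introduction

### 1.1 Motivation

In *projective clustering* we are given a set $P$ of $n$ points in $\mathbb R^d$, possibly with repetitions. We seek linear subspaces $F_1,\dots,F_j$ of dimension at most $k$ that minimize the cost $\sum_{p\in P}\min_i d(p,F_i)^2$. For $j=1$ the singular value decomposition solves the problem. With more subspaces, the difficulty is that we do not know which points each subspace should fit.

Deshpande et al. [8] overcame this with volume sampling. They proved that every cluster has a few points whose span contains a nearly optimal subspace. One can guess those points and then search a net inside their span.

**Theorem 1.1** ([8]). *Given $B$ and $\varepsilon$, if a solution of cost $B$ exists, then a solution of cost at most $(1+\varepsilon)B$ can be found in time $d(n/\varepsilon)^{O(jk^3/\varepsilon)}$.*

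It is now known that $O(k/\varepsilon)$ points per cluster are enough [3]. Even so, the net must cover all $k$-dimensional subspaces of their span, so the exponent remains $O(jk^2/\varepsilon)$, as in the closing section of [8]. Three questions arise. (1) Can the net be avoided, so that the exponent falls to $O(jk/\varepsilon)$? (2) If not, is the obstacle confined to algorithms that enumerate subspaces? (3) What is the right exponent?

### 1.2 Our results

The answers are governed by
$$\rho=\rho(k,\varepsilon)=\min\{k^{3/2}/\varepsilon,\ k/\varepsilon^2\}.$$
Throughout, $0<\varepsilon<1$, and $k_0,\varepsilon_0>0$ denote suitable absolute constants.

Our lower bound is a reduction from the following problem, in which $b_0$ and $\beta>0$ are absolute constants. In GAPCUT we are given a loopless multigraph with $\nu$ vertices and maximum degree at most $b_0$, together with a number $c^*$. We must distinguish a maximum cut of at least $c^*$ from a maximum cut of at most $c^*-\beta\nu$.

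**Theorem 1.2.** *There is a constant $c>0$ such that, for all $j\ge2$, $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, GAPCUT on at most $cj\rho$ vertices reduces to $(1+\varepsilon)$-approximate projective clustering with $j$ subspaces of dimension $k$. The reduction is randomized and is correct with probability at least $4/5$. It outputs integer points. Its running time and the magnitudes of all coordinates are $\mathrm{poly}(jk/\varepsilon)$.*

We use the Exponential Time Hypothesis (ETH) [13] and its gap version (Gap-ETH) [10, 15], both for randomized algorithms.

**Corollary 1.3.** *Let $j\ge2$, $k\ge k_0$ and $\varepsilon\le\varepsilon_0$ be functions of an integer $\nu$, computable in time $\nu^{O(1)}$, with $j\rho=\Theta(\nu)$. Under Gap-ETH, no algorithm finds a $(1+\varepsilon)$-approximate projective clustering for these parameters in time $2^{o(j\rho)}(nd)^{O(1)}$. Under ETH, the same holds for time $2^{j\rho/\log^{C}(j\rho)}(nd)^{O(1)}$, for some constant $C$.*

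One may, for instance, fix any two of the parameters and vary the third. Taking $j=2$ and $\varepsilon=1/k$ gives the lower bound $2^{\Omega(k^{5/2})}$, whereas the spanning sets have only $O(k^2)$ points. The theorem and the corollary are proved in Section 4.

The fractional power of $k$ is not an artifact of the reduction. In Section 2 we give an algorithm that attains it.

**Theorem 1.4.** *For all $j,k\ge1$, a $(1+\varepsilon)$-approximate projective clustering can be found deterministically in time $d(n/\varepsilon)^{O(j\rho)}$, in the real arithmetic model with the singular value decomposition as a polynomial-time operation.*

On the instances of Theorem 1.2, this running time is $2^{O(j\rho\log(j\rho))}$. The two exponents thus differ by one logarithmic factor.

Here is the example behind the lower bound. Take $N$ random sign vectors in $\mathbb R^k\oplus\mathbb R^D$, where $N\ge D\ge k$. The second-moment matrix of a typical subset has fluctuations of order $\sqrt{ND}$. Add fixed points that favor the first block by slightly more than this amount. The best subspace then tilts away from $\mathbb R^k$, in a direction that depends on the subset. The tilt saves about $k\sqrt{ND}$ out of a total cost of about $ND$, so a $(1+\varepsilon)$-approximation must notice it when $\varepsilon\lesssim k/\sqrt{ND}$. The tilt has $kD$ degrees of freedom, so it can reflect $N$ separate choices as long as $N\lesssim kD$. The largest $N$ allowed by these constraints is of order $\rho$. By correlating the vectors, we make the saving equal, up to a small error, to the value of a cut.

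The same example limits enumeration without any complexity assumption.

**Theorem 1.5.** *For $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, there is a set of $\mathrm{poly}(k/\varepsilon)$ points with $2^{\Omega(\rho)}$ subsets such that no $k$-dimensional subspace is a $(1+\varepsilon)$-approximate best fit for two of them.*

### 1.3 Related work

The closest earlier work is [8], whose plan of enumerating samples and then searching a data-dependent net we retain. An exponent of $O(jk/\varepsilon^2)$ can also be derived from the cost-preserving row samples of Cohen et al. [5]. The new part of Theorem 1.4 is thus the range $\varepsilon<k^{-1/2}$. Our regularized sampling follows the approach of [5] and uses a sparsifier of Cohen, Nelson, and Woodruff [6].

For integer points of polynomial magnitude, core-sets give algorithms whose running time is nearly linear in $n$ when the other parameters are fixed [18, 11]. Corollary 1.3 limits the dependence of any such algorithm on those parameters. Li, Wang, and Woodruff [14] prove lower bounds on the size of core-sets for projective clustering. Those concern space and do not bound running time.

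Bentert et al. [1] show that exact clustering with $j$ lines in the plane has no $n^{o(j)}$ algorithm under ETH. They also show that covering by two hyperplanes is NP-hard. Like them, we use heavy points to hold subspaces in place. For $j$-means, conditional lower bounds with exponent close to $j/\varepsilon$ were obtained recently by Cohen-Addad et al. [7] and by Karthik and Minzer [12]. We know of no earlier bound for projective clustering with an exponent larger than $jk/\varepsilon$ by a polynomial factor.

Encoding a combinatorial objective in a matrix norm has a precedent in the work of Briët, Regev, and Saket [2]. In our setting the matrices must be sums of rank-one terms, and their dimension must be kept as small as possible.

### 1.4 Notation and preliminaries

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle M,M'\rangle=\operatorname{tr}M^TM'$. The orthogonal projection onto $F$ is $\Pi_F$. For a point set $Q$, let $\mathcal C(Q,F)=\sum_{p\in Q}d(p,F)^2$, and let $\mathrm{opt}_k(Q)$ be its minimum over $k$-dimensional $F$. This minimum is the sum of all but the $k$ largest eigenvalues of $\sum_{p\in Q}pp^T$.

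The following known facts will be used.

* **Volume sampling** [8, Theorem 1.3]. Some set of at most $k$ points of $Q$ spans a subspace of cost at most $(k+1)\,\mathrm{opt}_k(Q)$.
* **Maximum volume.** In a finite family of vectors, choose a basis of its span that has maximum volume. By Cramer's rule, every member of the family has coefficients in $[-1,1]$ in this basis.
* **Sparsification** [6]. Suppose $\|\sum a_ia_i^T\|\le1$ and $\sum\|a_i\|^2\le s$, where $s\ge1$, and let $0<\alpha<1/2$. There are weights $w_i\ge0$, of which $O(s/\alpha^2)$ are nonzero, with $\|\sum(w_i-1)a_ia_i^T\|\le\alpha$.
* **Concentration** [17]. Let $\xi$ be a vector of independent uniform signs. For an absolute constant $c>0$ and all matrices $A$ of suitable shape,
$$\Pr\big(|\xi^TA\xi-\mathsf E\,\xi^TA\xi|>t\big)\le2e^{-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}},\tag{1.1}$$
$$\Pr\big(\big|\|A\xi\|-\|A\|_F\big|>t\big)\le2e^{-ct^2/\|A\|^2}.\tag{1.2}$$
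Also, a random $p\times s$ sign matrix has norm $O(\sqrt p+\sqrt s+t)$ with probability at least $1-2e^{-t^2}$ [19, Theorem 4.4.5].
* **Nets** [4, Lemma 3.1]. The set of $s\times s$ matrices of rank at most $t$ and Frobenius norm 1 contains a $\frac14$-net, in Frobenius norm, of size at most $36^{(2s+1)t}$.
* **Hardness of GAPCUT.** Gap-ETH says that, for some constant gap, 3-CNF formulas with linearly many clauses admit no $2^{o(n)}$-time algorithm separating satisfiable formulas from those far from satisfiable. By the linear-size reductions of [16], it excludes time $2^{o(\nu)}$ for GAPCUT with suitable $b_0,\beta$. With the quasilinear PCP theorem [9], ETH excludes time $2^{\nu/\log^C\nu}$ for some $C$.

## 2 A faster scheme via smaller nets

### 2.1 Proof that a small sample suffices

The idea is to search the leading eigenspace of a weighted sample, which is much smaller than the span of the sample. Put
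$$\ell=\max\{k,\lceil\sqrt k/\varepsilon\rceil\},\qquad m=\begin{cases}k&\text{if }\ell=k,\\ k+\ell&\text{otherwise.}\end{cases}$$
We may assume $k<n$. After adding zero coordinates, we may also assume $d\ge m+k$.

**Theorem 2.1.** *Let $Q\subseteq P$ and $T=\mathrm{opt}_k(Q)>0$. There are nonnegative integer weights $w_p=O(n/\varepsilon^2)$ on $Q$, of which $O(\rho)$ are nonzero, with the following property. Every subspace $W$ spanned by $m$ leading eigenvectors of $\sum w_ppp^T$ contains a $k$-dimensional subspace $F$ with $\mathcal C(Q,F)\le(1+\varepsilon/4)T$.*

*Proof.* Let $C=\sum_{p\in Q}pp^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Set
$$\mu=T/\ell,\qquad H=C+\mu I,\qquad \alpha=\frac{\varepsilon\ell}{100k}\in\Big[\frac{\varepsilon}{100},\frac1{50}\Big].$$
The vectors $a_p=H^{-1/2}p$ satisfy $\sum a_pa_p^T\preceq I$ and
$$\sum\|a_p\|^2=\sum_i\frac{\lambda_i}{\lambda_i+\mu}\le k+\frac T\mu\le2\ell.$$

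Discard the vectors with $\|a_p\|^2<\alpha/n$, sparsify the rest with error $\alpha$, and round the weights down to multiples of $\alpha$. Each of these three steps changes the weighted sum of the $a_pa_p^T$ by at most $\alpha$ in spectral norm. The number of nonzero weights is $O(\ell/\alpha^2)=O(k^2/(\varepsilon^2\ell))=O(\rho)$. Each weight is at most $(1+\alpha)/\|a_p\|^2\le2n/\alpha$.

Write the weights as $\alpha w_p$ with $w_p$ an integer. Then $\tilde H=\alpha\sum w_ppp^T+\mu I$ satisfies
$$(1-3\alpha)H\preceq\tilde H\preceq(1+3\alpha)H.$$
Next, $\sum_{i=m+1}^{m+k}\lambda_i\le kT/\ell$. This is immediate if $\ell=k$, and otherwise follows from $\lambda_{m+1}\le T/\ell$. Adding $\mu I$ does not change the difference between the costs of two $k$-dimensional subspaces. Hence Lemma 2.2, which we prove next, gives $F\subseteq W$ with
$$\mathcal C(Q,F)-T\le\frac{6\alpha}{1-3\alpha}\cdot\frac{2kT}{\ell}\le\frac{\varepsilon T}4.\qquad\square$$

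**Lemma 2.2.** *Let $H\succ0$ have eigenvalues $h_1\ge h_2\ge\cdots$, and let $(1-\theta)H\preceq\tilde H\preceq(1+\theta)H$ with $0\le\theta<1$. If $W$ is spanned by $m\ge k$ leading eigenvectors of $\tilde H$, then some $k$-dimensional $F\subseteq W$ satisfies*
$$\sum_{i\le k}h_i-\langle H,\Pi_F\rangle\le\frac{2\theta}{1-\theta}\sum_{i=m+1}^{m+k}h_i.$$

*Proof.* Choose a subspace $U$ of dimension $m+k$ that contains $W$ and $k$ leading eigenvectors of $H$. Let $a_1\ge\dots\ge a_{m+k}$ and $b_1\ge\dots\ge b_m$ be the eigenvalues of the compressions of $H$ to $U$ and to $W$. Interlacing gives $b_i\le a_i\le h_i$, and $a_i=h_i$ for $i\le k$.

The space $W'=U\cap W^\perp$ minimizes $\langle\tilde H,\Pi_{W'}\rangle$ among $k$-dimensional subspaces of $U$. Comparing it with the minimizer for $H$ gives
$$(1-\theta)\langle H,\Pi_{W'}\rangle\le(1+\theta)\sum_{i>m}a_i.$$
Therefore
$$\sum_{i\le k}(h_i-b_i)\le\sum_{i\le m}(a_i-b_i)=\langle H,\Pi_{W'}\rangle-\sum_{i>m}a_i\le\frac{2\theta}{1-\theta}\sum_{i>m}a_i.$$
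Take $F$ to be spanned by $k$ leading eigenvectors of the compression to $W$. $\square$

### 2.2 Algorithm

> **Algorithm Sample-and-Net**
>
> Input: $P\subseteq\mathbb R^d$, integers $j,k$, error parameter $\varepsilon$.
> Output: $j$ subspaces of dimension at most $k$.
>
> 1. Start a list $\mathcal L$ with all spans of at most $k$ points of $P$. Let $\mathcal T$ be the set of nonzero distances from points of $P$ to these spans.
> 2. For each integer weighting of $P$ within the bounds of Theorem 2.1, compute $W$.
>    (a) If $m=k$, add $W$ to $\mathcal L$.
>    (b) Otherwise, for each $\tau\in\mathcal T$, set $\delta=\varepsilon\tau/(8k\sqrt{n(k+1)})$ and take a cubic grid of mesh $\delta/\sqrt m$ in $W$. Form all points $\Pi_Wp+v$, where $p\in P$ and $v$ is a grid vector of length at most $\sqrt{2n}\,\tau+\delta$. Add all spans of at most $k$ such points to $\mathcal L$.
> 3. Report the cheapest $j$-tuple from $\mathcal L$.

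*Proof of Theorem 1.4.* It suffices to show that, for every $Q\subseteq P$, the list contains a subspace of cost at most $(1+\varepsilon)T$, where $T=\mathrm{opt}_k(Q)$. We then apply this to the clusters of an optimal solution.

Step 1 handles $T=0$. Otherwise, take $W$ and $F$ from Theorem 2.1. If $m=k$, then $F=W$ is on the list. Suppose $m>k$. Take the subspace supplied by volume sampling for $Q$, and let $\tau\in\mathcal T$ be the largest distance from a point of $Q$ to it. Then
$$T/n\le\tau^2\le(k+1)T.$$

Choose a maximum-volume basis $\Pi_Fp_1,\dots,\Pi_Fp_t$, with $t\le k$, among the projections of $Q$ to $F$. Since
$$\|\Pi_Fp_a-\Pi_Wp_a\|\le d(p_a,F)\le\sqrt{2T}\le\sqrt{2n}\,\tau,$$
Step 2(b) forms a point within $\delta$ of each basis vector. Let $F'$ be the span of these points. Every $\Pi_Fp$ with $p\in Q$ is within $k\delta$ of $F'$, so
$$\sqrt{\mathcal C(Q,F')}\le\sqrt{\mathcal C(Q,F)}+k\delta\sqrt n\le(1+\varepsilon/8)\sqrt T+(\varepsilon/8)\sqrt T.$$
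Thus $\mathcal C(Q,F')\le(1+\varepsilon)T$.

For the running time, first express $P$ in an orthonormal basis of its span. There are $(n/\varepsilon)^{O(\rho)}$ weightings and $n^{O(k)}$ values of $\tau$. Step 2(b) occurs only when $\sqrt k/\varepsilon>k$. In that case it forms $(n/\varepsilon)^{O(m)}$ points, and $km\le4k^{3/2}/\varepsilon=4\rho$. Hence $|\mathcal L|=(n/\varepsilon)^{O(\rho)}$, and the bound follows. $\square$

## 3 Encoding a quadratic form in the best-fit subspace

We now make the example of Section 1.2 precise. Fix an integer $b\ge1$ and a number $0<\delta\le1/4$. Up to and including Lemma 3.3, implicit constants depend only on $b$. Let $\kappa,D,N$ be integers with
$$\kappa\le D\le N\le\delta^2\kappa D.\tag{3.1}$$

We work in $\mathbb R^\kappa\oplus\mathbb R^D$ and write $\Pi_0$ for the projection onto the first summand. The *gain* of a symmetric matrix $M$ is
$$g(M)=\max_\Pi\ \langle M,\Pi-\Pi_0\rangle,$$
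where $\Pi$ ranges over orthogonal projections of rank $\kappa$. If $M=\sum_{p\in Q}pp^T$ and $M_{22}$ is its second diagonal block, then
$$\mathrm{opt}_\kappa(Q)=\operatorname{tr}M_{22}-g(M).\tag{3.2}$$
Adding a multiple of $I$ to $M$ does not change the gain. Since $\|\Pi-\Pi_0\|\le1$, we also have $|g(M)-g(M')|\le\|M-M'\|_*$.

Let $U$ be a set of at most $N$ *items*, and let $\mathcal E$ be a set of *links*. Each item $u$ has a vector $\eta_u\in\{-1,0,1\}^{\mathcal E}$ with at most $b$ nonzero entries. Each link is in the support of at most two of these vectors. Let $\zeta_u$ be the entrywise absolute value of $\eta_u$.

Draw independent uniform sign matrices $Y$ and $Z$, of sizes $|\mathcal E|\times\kappa$ and $|\mathcal E|\times D$, and set
$$x_u=(Y^T\eta_u,\ Z^T\zeta_u),\qquad\bar x_u=(Y^T\eta_u,\ -Z^T\zeta_u).$$
With the constant $K\ge1$ of Lemma 3.3 below, put
$$\gamma=\lceil K\sqrt{ND}/\delta\rceil,\qquad\omega=\kappa DN/\gamma=\Theta(\delta\kappa\sqrt{ND}).$$
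For $\sigma\in\{-1,0,1\}^U$, define
$$M(\sigma)=\gamma\Pi_0+\sum_{u\in U}\big((2+2\sigma_u)x_ux_u^T+2\bar x_u\bar x_u^T\big).$$
Thus $\sigma_u=1$ means that the point $2x_u$ is present, and $\sigma_u=-1$ means that it is absent.

The off-diagonal block of $M(\sigma)$ is $2Y^TJ(\sigma)Z$, where $J(\sigma)=\sum_u\sigma_u\eta_u\zeta_u^T$. Let
$$q(\sigma)=\|J(\sigma)\|_F^2=\sum_{u,v\in U}\sigma_u\sigma_v\langle\eta_u,\eta_v\rangle\langle\zeta_u,\zeta_v\rangle.\tag{3.3}$$
The matrices with rows $\eta_u$ and with rows $\zeta_u$ have norm at most $\sqrt{2b}$, by their row and column sums. Consequently $\|J(\sigma)\|\le2b$ and $q(\sigma)\le4b^2N$.

**Theorem 3.1.** *There is a constant $K'$, depending only on $b$, such that*
$$\mathsf E\max_{\sigma\in\{-1,0,1\}^U}\Big|g(M(\sigma))-\frac{4\kappa D}{\gamma}q(\sigma)\Big|\le K'\delta\omega.$$

The maximum inside the expectation matters, because a clustering algorithm chooses $\sigma$ after seeing the points. Such a choice can create large eigenvalues. The proof shows that it cannot create enough of them to affect the gain much.

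*Proof.* We have $\mathsf E\,x_ux_u^T=\mathsf E\,\bar x_u\bar x_u^T=\|\eta_u\|^2I$. So, with $\Delta=M(\sigma)-\mathsf EM(\sigma)$,
$$g(M(\sigma))=g(\gamma\Pi_0+\Delta).$$
We use Lemmas 3.2 and 3.3, proved next. Suppose first that the event of Lemma 3.3 holds.

Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the part of the spectral decomposition belonging to the $t=\lceil N/D\rceil$ eigenvalues of largest absolute value. Then $\|\Delta''\|_F\le KN$, and therefore
$$\|\Delta'\|\le KN/\sqrt t\le\delta\gamma,\qquad\|\Delta''\|_*\le KN\sqrt t=O\big((N/D)\sqrt{ND}\big)=O(\delta\omega).$$
The last step uses $N/D\le\delta^2\kappa$. Removing $\Delta''$ thus changes the gain by $O(\delta\omega)$.

Let $B'$ be the off-diagonal block of $\Delta'$. By Lemma 3.3(b),
$$\big|\|B'\|_F-2\sqrt{\kappa Dq(\sigma)}\big|\le3KN\le3K\delta\sqrt{\kappa DN}.$$
Hence $|\|B'\|_F^2-4\kappa Dq(\sigma)|=O(\delta\kappa DN)$. Lemma 3.2, applied to $\Delta'$, now bounds the error by $O(\delta\omega)$ for every $\sigma$.

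Outside the event, we use $\|x_u\|^2=O(D)$. This gives $0\le g(M(\sigma))\le\|\Delta\|_*=O(ND)$, and also $\kappa Dq(\sigma)/\gamma=O(ND)$. The contribution to the expectation is $O(N^2e^{-N})=O(1)$. This is $O(\delta\omega)$, since $\delta^2\kappa\ge1$ by (3.1). $\square$

**Lemma 3.2.** *Let $\Delta$ be symmetric, with off-diagonal block $B$ and $\|\Delta\|\le\delta\gamma$. Then*
$$(1-4\delta)\|B\|_F^2/\gamma\ \le\ g(\gamma\Pi_0+\Delta)\ \le\ (1+4\delta)\|B\|_F^2/\gamma.$$

*Proof.* For a rank-$\kappa$ projection $\Pi$, let $t=\operatorname{tr}\Pi_{22}=\operatorname{tr}(I-\Pi_{11})$. Both $\Pi_{22}$ and $I-\Pi_{11}$ are positive semidefinite, so
$$\langle\gamma\Pi_0+\Delta,\Pi-\Pi_0\rangle=-\gamma t+2\langle B,\Pi_{12}\rangle+e,\qquad|e|\le2\delta\gamma t.\tag{3.4}$$
Also $\|\Pi_{12}\|_F^2=\operatorname{tr}(\Pi_{22}-\Pi_{22}^2)\le t$. Thus (3.4) is at most
$$-(1-2\delta)\gamma t+2\|B\|_F\sqrt t\le\frac{\|B\|_F^2}{(1-2\delta)\gamma},$$
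which proves the upper bound.

For the lower bound, put $X=B/\gamma$ and $S=(I+XX^T)^{-1}$, and let $\Pi$ project onto the row space of $(I\ \ X)$. Then $\Pi_{12}=SX$ and $\Pi_{22}=X^TSX$. It follows that $\langle B,\Pi_{12}\rangle=\gamma t$ and $t\ge\|X\|_F^2/(1+\delta^2)$. Now (3.4) is at least $(1-2\delta)\gamma t\ge(1-4\delta)\|B\|_F^2/\gamma$. $\square$

**Lemma 3.3.** *There is a constant $K$, depending only on $b$, such that with probability at least $1-e^{-N}$ the following hold for all $\sigma\in\{-1,0,1\}^U$.*

*(a) The $\lceil N/D\rceil$ eigenvalues of $M(\sigma)-\mathsf EM(\sigma)$ of largest absolute value form a vector of length at most $KN$.*

*(b) $\big|\|Y^TJ(\sigma)Z\|_F-\sqrt{\kappa Dq(\sigma)}\big|\le KN$.*

*Proof.* Delete unused links, so that $|\mathcal E|\le bN$. Let $\xi$ list the entries of $Y$ and $Z$.

(a) Put $t=\lceil N/D\rceil$ and $\Delta=M(\sigma)-\mathsf EM(\sigma)$, noting that $\Delta$ does not depend on $\gamma$. The length in question is the maximum of $|\langle\Delta,G\rangle|$ over matrices $G$ of rank at most $t$ and Frobenius norm 1. A difference of two such matrices splits into two orthogonal matrices of rank at most $t$. Hence this maximum is at most twice the maximum over a $\frac14$-net. Since $t(\kappa+D)\le4N$, the net has size $e^{O(N)}$.

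Fix $\sigma$ and $G$. The linear map $L:\xi\mapsto(x_u)_{u\in U}$ has norm at most $\sqrt{2b}$. Let $\bar G$ be $G$ with its off-diagonal blocks negated, and let $\mathcal G$ be block diagonal with blocks $(2+2\sigma_u)G+2\bar G$. Then
$$\langle\Delta,G\rangle=\xi^TA\xi-\mathsf E\,\xi^TA\xi,\qquad A=L^T\mathcal GL.$$
We have $\|A\|\le12b$ and $\|A\|_F\le12b\sqrt N$. By (1.1), the probability that $|\langle\Delta,G\rangle|>KN/2$ is at most $2e^{-\Omega(KN)}$. For large $K$, a union bound over the net and the at most $3^N$ choices of $\sigma$ leaves failure probability at most $e^{-N}/2$.

(b) Write $J=J(\sigma)$. The linear map $Y\mapsto Y^TJ$ has Frobenius norm $\sqrt{\kappa q(\sigma)}$ and operator norm at most $2b$. By (1.2) and a union bound, with probability at least $1-e^{-N}/4$ we have $\|Y\|=O(\sqrt N)$ and
$$\big|\|Y^TJ\|_F-\sqrt{\kappa q(\sigma)}\big|=O(\sqrt N)\quad\text{for all }\sigma.$$
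Fix such a $Y$. The map $Z\mapsto Y^TJZ$ has Frobenius norm $\sqrt D\|Y^TJ\|_F$ and operator norm $O(\sqrt N)$. A second application of (1.2) gives, with probability at least $1-e^{-N}/4$,
$$\big|\|Y^TJZ\|_F-\sqrt D\|Y^TJ\|_F\big|=O(N)\quad\text{for all }\sigma.$$
Since $D\le N$, the two estimates prove (b). $\square$

It remains to choose the dimensions. Let $\delta$ and $C\ge1$ be constants, and suppose $\kappa\ge4/\delta^2$ and $C\varepsilon\le1$. Set
$$D=\max\Big\{\kappa,\Big\lceil\frac{\sqrt\kappa}{\delta C\varepsilon}\Big\rceil\Big\},\qquad N=\Big\lfloor\frac{\kappa^2}{C^2\varepsilon^2D}\Big\rfloor.\tag{3.5}$$
The inequality $D\le\kappa/(C\varepsilon)$ gives $N\ge D$. The inequality $D\ge\sqrt\kappa/(\delta C\varepsilon)$ gives $N\le\delta^2\kappa D$. So (3.1) holds. Moreover,
$$N=\Theta(\rho(\kappa,\varepsilon)),\qquad\frac{\omega}{ND}\ge\frac{\delta\kappa}{2K\sqrt{ND}}\ge\frac{\delta C}{2K}\,\varepsilon.\tag{3.6}$$
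By choosing $C$ after $\delta$, we can make $\omega$ exceed any desired constant multiple of $\varepsilon ND$.

*Proof of Theorem 1.5.* Take $\kappa=k$ and $b=1$. Let $U=\mathcal E=\{1,\dots,N\}$, with $\eta_u$ the $u$th unit vector. Then $q(\sigma)$ counts the nonzero entries of $\sigma$. Choose $\delta\le1/4$ with $K'\delta\le1/8$, and then choose $C$ so that $6\varepsilon ND\le\omega/2$. Fix $Y,Z$ for which the maximum in Theorem 3.1 is at most $\omega/8$.

For $\sigma\in\{-1,1\}^N$, let $Q_\sigma$ consist of the points $2x_u$ with $\sigma_u=1$, two copies of every $\bar x_u$, and $\gamma$ copies of each of the first $k$ unit vectors. All these sets lie in one set of $3N+\gamma k$ points. The second-moment matrix of $Q_\sigma$ is $M(\sigma)$, and $\mathrm{opt}_k(Q_\sigma)\le6ND$. So a $(1+\varepsilon)$-approximate best fit $F$ satisfies
$$\langle M(\sigma),\Pi_F-\Pi_0\rangle\ge4\omega-\omega/8-\omega/2.$$

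Suppose this holds for $\sigma$ and $\sigma'$ at Hamming distance at least $N/4$. Since $M$ is affine in $\sigma$, averaging gives $g(M(\frac{\sigma+\sigma'}2))\ge27\omega/8$. But $q(\frac{\sigma+\sigma'}2)\le3N/4$, so this gain is at most $25\omega/8$, a contradiction. A greedy choice gives $2^{\Omega(N)}$ sign vectors at pairwise distance at least $N/4$. $\square$

## 4 Application: A lower bound for projective clustering

The construction of Section 3 needs some points to stay in a prescribed cluster and others to choose between two clusters. We first allow such constraints explicitly.

In a *list instance*, every point $x_u$ has a list $L_u\subseteq\{1,\dots,j\}$ of size one or two. Its optimum is
$$\mathrm{OPT}_L=\min_{E_1,\dots,E_j}\sum_u\min_{i\in L_u}d(x_u,E_i)^2,$$
where the subspaces $E_i$ have dimension $\kappa$. The next lemma, proved in Section 4.2, removes the lists at the price of a constant factor in the subspace dimension.

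**Lemma 4.1.** *Consider a list instance with $j\ge2$ and points $x_1,\dots,x_n\in\mathbb Z^d$ of squared length at most $R$, where $R\ge1$ and $1\le\kappa\le d$. Suppose that*
$$\sum_{u:L_u=\{i\}}x_ux_u^T\succeq RI\qquad\text{for every }i.\tag{4.1}$$
*Let $m\ge2\kappa+2$. In randomized time polynomial in $n,d,j,m,R$, one can construct a set of integer points of polynomial magnitude with the following property. With probability at least $9/10$, its optimal cost for $j$ subspaces of dimension $k=2m+\kappa$ lies in $[\mathrm{OPT}_L-1,\mathrm{OPT}_L]$.*

### 4.1 The reduction

*Proof of Theorem 1.2.* Put $m=\lceil2(k+1)/5\rceil$ and $\kappa=k-2m$. Then $m\ge2\kappa+2$ and $\kappa\ge k/5-3$. Let $b=2b_0$, and define $D,N$ by (3.5), with constants $\delta,C$ to be fixed below.

Set $h=\lfloor j/2\rfloor$ and $N_0=\lfloor N/(b+1)\rfloor$. We accept graphs with at most $hN_0=\Theta(j\rho)$ vertices. By taking disjoint copies and scaling $c^*$, we may assume that the number $\nu$ of vertices satisfies $hN_0/2\le\nu\le hN_0$.

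**Items and links.** Divide the vertices into $h$ classes of size at most $N_0$, and orient the edges arbitrarily. A vertex in class $a$ is an item with list $\{2a-1,2a\}$.

Consider an edge from $u$ in class $a$ to $v$ in class $a'$. If $a=a'$, create one new item for it, and otherwise create two. Each such item $e$ has list $\{2a-1,2a'\}$ and two new links, one shared with $u$ and one shared with $v$. The vector $\eta_e$ is $+1$ on the first link and $-1$ on the second. The vector of a vertex is $+1$ on each of its links.

Every item has at most $b$ links. The set $U_i$ of items whose lists contain $i$ has size at most $(b+1)N_0\le N$.

Each list has one odd and one even element. Encode an assignment of items by setting $s_u=1$ when $u$ goes to its odd cluster, and $s_u=-1$ otherwise. The vector $\sigma^i\in\{-1,1\}^{U_i}$ that records membership in cluster $i$ is then the restriction of $s$ or of $-s$.

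Let $q_i$ be the form (3.3) for $U_i$, and sum these forms over $i$. The diagonal terms contribute $\Sigma=2\sum_u\|\eta_u\|^4$. An item $e$ for the edge $uv$ contributes $2\chi s_e(s_u-s_v)$, where $\chi$ is the number of clusters that it shares with each endpoint. Here $\chi=2$ if the edge has one item, and $\chi=1$ if it has two. After optimizing the signs of its items, the edge contributes $8$ if $s_u\ne s_v$, and $0$ otherwise. Thus
$$\max_s\sum_iq_i(\sigma^i)=\Sigma+8\,\mathrm{maxcut}.\tag{4.2}$$

**Points.** Draw $Y,Z$ once for all links, and put $R=4b^2(\kappa+D)$. Each item $u$ gives a point $2x_u$ with the list of $u$. For each $i$, add the following points with list $\{i\}$:

* two copies of $\bar x_u$ for every $u\in U_i$;
* $\gamma$ copies of each of the first $\kappa$ unit vectors;
* $R$ copies of each of the $\kappa+D$ unit vectors.

All squared lengths are at most $R$, and (4.1) holds. Under the assignment $s$, cluster $i$ has second-moment matrix $M_i(\sigma^i)+RI$, where $M_i$ is the matrix of Section 3 for $U_i$.

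Let $T$ be the sum of the squares of the last $D$ coordinates of all the points. Then $T\le K''jND$ for an absolute constant $K''$. By (3.2),
$$\mathrm{OPT}_L=T-\max_s\sum_ig(M_i(\sigma^i)).$$
Apply Theorem 3.1 to each cluster, add the expectations, and use Markov's inequality. No independence between clusters is needed. By (4.2), with probability at least $9/10$,
$$\Big|\mathrm{OPT}_L-T+\frac{4\kappa D}\gamma(\Sigma+8\,\mathrm{maxcut})\Big|\le10K'\delta j\omega.\tag{4.3}$$

**The gap.** Put
$$V=T-\frac{4\kappa D}\gamma(\Sigma+8c^*),\qquad\Gamma=\frac{32\kappa D\beta\nu}\gamma.$$
Since $\nu\ge jN/(12(b+1))$, we have $\Gamma\ge\beta'j\omega$, where $\beta'=2\beta/(b+1)$. We fix the constants in order. Choose $\delta$ so that the right side of (4.3) is at most $\Gamma/8$. Next, using (3.6), choose $C$ so that $\varepsilon T<\Gamma/2$. Finally, choose $k_0$ and $\varepsilon_0$ so that the conditions of (3.5) hold, $N_0\ge1$, and $\Gamma\ge8$.

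Apply Lemma 4.1. With probability at least $4/5$, the resulting instance has optimum at most $V+\Gamma/4$ if the maximum cut is at least $c^*$. With the same probability, it has optimum at least $V+3\Gamma/4$ if the maximum cut is at most $c^*-\beta\nu$. The optimum is at most $T$, so in the first case a $(1+\varepsilon)$-approximate solution costs less than $V+3\Gamma/4$. Comparing its cost with this number decides GAPCUT. All sizes and magnitudes are polynomial in $jk/\varepsilon$. $\square$

*Proof of Corollary 1.3.* Given a graph, evaluate the parameter functions at a sufficiently large constant multiple of its number of vertices, and apply Theorem 1.2. The resulting instance has polynomial size, because $j\rho\ge jk/\varepsilon$. An algorithm with the stated running time would contradict the hardness of GAPCUT. $\square$

### 4.2 Removing the lists

We will pin each subspace to contain a prescribed space $V_i$, and label each point by a long vector that lies in $V_i$ exactly when $i$ is on its list. A subspace can still capture a forbidden point, but it must spend one dimension on each such point. Condition (4.1) makes this unprofitable.

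Two elementary lemmas are needed. Say that a subspace $S$ is *$\theta$-close* to $F$ if every unit vector of $S$ is within distance $\theta$ of $F$.

**Lemma 4.2.** *If $S$ is $\theta$-close to $F$ and $\theta<1$, then $\dim S\le\dim F$. Moreover, there is a subspace $F^*\supseteq S$ with $\dim F^*=\dim F$ such that $d(p,F^*)\le d(p,F)+\theta\|p\|$ for all $p$.*

*Proof.* The map $\Pi_F$ is injective on $S$, and $F$ is the orthogonal sum of $\Pi_FS$ and $F\cap S^\perp$. Take $F^*=S\oplus(F\cap S^\perp)$. For $s\in S\setminus\{0\}$, the angle between $s$ and $\Pi_Fs$ has sine at most $\theta$. So each $f\in\Pi_FS$ is within $\theta\|f\|$ of $S$, and hence $\Pi_Fp$ is within $\theta\|p\|$ of $F^*$. $\square$

**Lemma 4.3.** *Let $A$ be a $p\times t$ matrix, with $p\ge2t$, whose entries are independent and uniform in $\{1,\dots,\Theta\}$, where $\Theta\ge2t+1$. Its smallest singular value is at least $1/\sqrt t$, except with probability at most $t((2t+1)/\Theta)^{p/2}$.*

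*Proof.* Fix all columns but one, and let $S$ be their span. Apply the maximum-volume fact to the coordinate functionals on $S$. It gives a set of at most $t-1$ coordinates that determine all the others on $S$, linearly and with coefficients in $[-1,1]$.

If the remaining column is within distance 1 of $S$, then each of its other coordinates is within $t$ of a value determined by the chosen ones. This has probability at most $((2t+1)/\Theta)^{p/2}$. If it happens for no column, then $\|Ac\|\ge\max_a|c_a|\ge\|c\|/\sqrt t$ for all $c$. $\square$

*Proof of Lemma 4.1.* Put $\Theta=10^4nm^3j^2$. Draw vectors $\phi_1,\dots,\phi_n\in\mathbb Z^m$ and $\psi_1,\dots,\psi_{4mj}\in\mathbb Z^{2m}$, with independent entries uniform in $\{1,\dots,\Theta\}$. We require two properties.

(i) Any at most $\kappa+1$ of the $\phi_u$, taken as columns, have smallest singular value at least $1/\sqrt m$.

(ii) Any $4m$ of the $\psi_l$, taken as rows, have smallest singular value at least $1/\sqrt{2m}$.

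Condition (4.1) implies $n\ge jd\ge\kappa+1$, so it suffices to check (i) for sets of exactly $\kappa+1\le m/2$ vectors. By Lemma 4.3, the total failure probability is at most
$$m\Big(\frac{n(m+1)}\Theta\Big)^{m/2}+2m\Big(\frac{(4mj)^2(4m+1)}\Theta\Big)^{2m}<\frac1{10}.$$
Assume from now on that both properties hold.

**Construction.** Identify $\mathbb R^{3m}$ with the polynomials $f(X)=f_0+f_1X+f_2X^2$ whose coefficients lie in $\mathbb R^m$. Let $V_i=\{f:f(i)=0\}$, a space of dimension $2m$. For $L_u=\{i,i'\}$, with $i=i'$ allowed, include the point
$$p_u=\big(\Lambda_1(X-i)(X-i')\phi_u,\ x_u\big)\in\mathbb R^{3m}\oplus\mathbb R^d.$$
For each $i$ and each $\psi_l=(v,w)\in\mathbb R^m\oplus\mathbb R^m$, include the *anchor* $(\Lambda_2(X-i)(v+wX),0)$. With $r=\sqrt{nR}$, the scales are
$$\Lambda_1=\lceil60j^2mnr^3\rceil,\qquad\Lambda_2=\big\lceil30j^3mnr^2\max_u\|p_u\|\big\rceil.$$
All coordinates are polynomially bounded, and $\max_u\|p_u\|\ge1$.

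Let OPT be the optimum of this instance. If $E_1,\dots,E_j$ solve the list instance, then the subspaces $V_i\oplus E_i$ show that $\mathrm{OPT}\le\mathrm{OPT}_L\le r^2$.

For the other inequality, take optimal subspaces $F_1,\dots,F_j$ of dimension $k$, and fix an assignment of each point to a nearest one. Every point is within $r$ of its subspace.

**Pinning the subspaces.** For each $i$, some subspace receives at least $4m$ of the anchors in $V_i$. A unit vector of $V_i$ has the form $(X-i)(v+wX)$ with $\|(v,w)\|\le1$. By (ii), $(v,w)$ is a combination of the corresponding $\psi_l$ whose coefficients have absolute sum at most $3m$. So $V_i$ is $\theta$-close to that subspace, where $\theta=3mr/\Lambda_2$.

The same subspace cannot arise for two indices $i\ne i'$. Indeed, a unit polynomial $f$ is the sum of $f(i)(X-i')/(i-i')\in V_{i'}$ and a vector of $V_i$. These have lengths at most $4j^3$ and $5j^3$. All of $\mathbb R^{3m}$ would then be $9j^3\theta$-close to one subspace. This contradicts Lemma 4.2, because $9j^3\theta<1$ and $k<3m$.

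After renumbering, $V_i$ is therefore $\theta$-close to $F_i$. Use Lemma 4.2 to replace $F_i$ by an orthogonal sum $V_i\oplus F_i'$ with $\dim F_i'=\kappa$. The distance from each $p_u$ to its assigned subspace increases by at most $1/(10nr)$.

**Counting intruders.** Identify the orthogonal complement of $V_i$ with $\mathbb R^m\oplus\mathbb R^d$, so that $(f,x)$ projects to $(f(i)/\sqrt{1+i^2+i^4},\,x)$. Then $p_u$ projects to $(\alpha\phi_u,x_u)$ for a scalar $\alpha$. We have $\alpha=0$ if $i\in L_u$, and $|\alpha|\ge\Lambda_1/(2j^2)$ otherwise.

Call $u$ an *intruder* in cluster $i$ if it is assigned there and $i\notin L_u$. For an intruder,
$$d\big((\phi_u,0),F_i'\big)\le\frac{2j^2(r+1+\sqrt R)}{\Lambda_1}\le\frac{6j^2r}{\Lambda_1}.$$
By (i), any at most $\kappa+1$ of these vectors $(\phi_u,0)$ are independent, and their span is $\theta'$-close to $F_i'$, where
$$\theta'=\frac{6j^2mr}{\Lambda_1}\le\frac1{10nr^2}.$$
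Thus the number $t_i$ of intruders in cluster $i$ is at most $\kappa$.

Apply Lemma 4.2 again, so that $F_i'$ contains their span. A non-intruder projects to $(0,x_u)$, which has length at most $r$. Its distance therefore increases by at most another $1/(10nr)$.

Let $E_i$ be the projection of the new $F_i'$ to $\mathbb R^d$. Then $\dim E_i\le\kappa-t_i$. For every non-intruder $u$ in cluster $i$, the distance $d(x_u,E_i)$ exceeds the original distance $d(p_u,F_i)\le r$ by at most $1/(5nr)$. So the total cost of the non-intruders in the subspaces $E_i$ is at most $\mathrm{OPT}+1$.

**Returning the intruders.** Move each intruder to a cluster on its list. This adds at most $R\sum_it_i$ to the cost. Cluster $i$ now contains all points with list $\{i\}$. Enlarge $E_i$ by $t_i$ orthonormal directions orthogonal to it. By (4.1), each direction lowers the cost by at least $R$. We obtain a solution of the list instance with cost at most $\mathrm{OPT}+1$, as required. $\square$

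## 5 Conclusions

For $j\ge2$, $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, and under Gap-ETH, the exponent in the approximation scheme of [8] can be reduced to $j\min\{k^{3/2}/\varepsilon,k/\varepsilon^2\}$, and no algorithm improves on this by more than a logarithmic factor. Although $O(k/\varepsilon)$ points span a good subspace for each cluster, locating that subspace is the more expensive part of the problem.

Three issues remain open. Our bounds differ by a factor of $\log(j\rho)$ in the exponent on instances of polynomial size. The lower bound does not cover subspace dimensions below the constant $k_0$. Finally, the reduction is randomized, and explicit vectors satisfying Lemmas 3.3 and 4.1 would give the same bound under the deterministic hypotheses.
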